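# Which Time-Varying Constraints Allow $O(\sqrt t)$ Regret and Violation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a sequence of convex constraints and ask what regret and violation can be achieved on it against the strong benchmark $X^{max}_t$, the set of actions that satisfy the summed constraints. We prove a lower bound for every sequence with a Slater point, valid even when the learner knows the sequence in advance: $O(\sqrt t)$ regret and violation force the sets $X^{max}_t$ to converge at rate $1/\sqrt t$. This leads to an answer to a question of Leith and Iosifidis. For constraints drawn from a finite family, $1/\sqrt t$-convergence of their frequencies is necessary and sufficient, under an independence condition that cannot be dropped. For perturbed constraints and linear budgets we find the optimal performance on each individual sequence, up to factors depending only on the Slater margin. The results follow from a dual description of the achievable bounds in terms of random prices.

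**Keywords:** online convex optimisation · time-varying constraints · lower bounds

## 1 Introduction

In online convex optimisation with time-varying constraints, a learner chooses an action $x_i\in D$ and then sees a convex loss $f_i$ and convex constraints $g_i=(g_i^{(1)},\dots,g_i^{(m)})$. Write $G_t=\sum_{i\le t}g_i$ and $\bar g_t=G_t/t$. The regret against $x$ and the violation are

$$\mathcal R_t(x)=\sum_{i=1}^t\big(f_i(x_i)-f_i(x)\big),\qquad \mathcal V_t=\sum_{j=1}^m\Big[\sum_{i=1}^t g_i^{(j)}(x_i)\Big]^+ .$$

One would like both to be $O(\sqrt t)$ for all $x$ in the strong benchmark, or at least in its prefix version:

$$X_t^{max}=\{x\in D: G_t(x)\le 0\},\qquad \hat X_t^{max}=\bigcap_{s\le t}X_s^{max}.$$

For some constraint sequences the strong benchmark is out of reach [10]. Leith and Iosifidis [7] therefore looked for conditions on the sequence under which it can be retained. They proposed the Penalised FTRL update

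$$x_{t+1}\in\arg\min_{x\in D}\Big\{\sqrt t\,\|x\|^2+\sum_{i=1}^t f_i(x)+\gamma\sum_{i=1}^t\sum_{j=1}^m\big[\bar g_i^{(j)}(x)\big]^+\Big\}.\tag{1}$$

For constraints selected from a finite family, their condition is that the selection frequencies converge at rate $O(1/\sqrt t)$. They ask whether it is necessary. We study this question for the benchmark $X_t^{max}$ and the violation $\mathcal V_t$.

*Lower Bounds For Every Sequence.* A single hard sequence cannot establish necessity. One must show that every sequence failing the condition defeats every algorithm, including one designed for that sequence. The adversary then controls only the losses. Assuming a Slater point, we prove the following.

- The benchmark sets must converge at rate $r(t)/t$ whenever regret and violation are $O(r(t))$ (Theorem 2). This holds for both benchmarks, in any dimension and for any number of constraints.
- For finite families, $1/\sqrt t$-convergence is sufficient. It is necessary when the members of the family are affinely independent on the boundary of the limiting feasible set, and necessity can fail otherwise (Theorem 5).
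- For a binding budget $\langle c_i,x\rangle\le\eta$, the best bound on regret and violation up to time $T$ is
$$\Theta\Big(\sqrt T+\max_{t\le T}\Big\|\sum_{i\le t}(c_i-\bar c_T)\Big\|\Big)$$
for each sequence $(c_i)$, where $\bar c_T$ is its mean (Corollary 2).
- For one binding convex constraint, we determine exactly which sequences allow sublinear regret and violation (Theorem 3).

Sufficiency also needs a new proof. The main theorem of [7] bounds the violation of the averaged constraints $\bar g_i$. In Section 4.6 we give a $1/\sqrt t$-convergent sequence on which (1) has linear violation $\mathcal V_t$.

## 2 Related Work

Mannor et al. [10] showed that sublinear regret and violation against $X_t^{max}$ are impossible in general. Their construction, like the "spend or save" example of Immorlica et al. [6], uses two scenarios with a common first phase. Lemma 3 adapts this idea to an arbitrary given constraint sequence.

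Most later work changes the benchmark or restricts the constraints. Regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ are achievable against actions feasible in every round [11]. For i.i.d. constraints the same holds against actions feasible in expectation [16], and a Slater point removes the logarithm [15]. Valls et al. [14] treat perturbed constraints. Comparators feasible over windows of length $K$ are studied in [8,3], with bounds that grow at least as fast as $\sqrt{KT}$. Recent bounds in [9,13] depend on the structure or amount of the constraint variation. The lower bounds in this literature exhibit a hard member of a class of sequences. We know of none that applies to every sequence.

Our method has several antecedents. Minimax duality was used to study regret by Abernethy et al. [1], and to characterise achievable data-dependent bounds by Foster et al. [5]. Bubeck et al. [4] combine it with a posterior distribution on the comparator. The bound on martingale variation in Lemma 2(i) goes back to Aumann and Maschler [2]. Braverman et al. [3] use a random walk of reward-to-cost ratios to prove a lower bound. We show that, for a single constraint, random prices of this kind account for every obstruction beyond $\sqrt t$.

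## 3 Preliminaries

### 3.1 Attainable Rates

The domain $D$ is a compact convex subset of the Euclidean unit ball in $\mathbb R^n$. Losses and constraints are convex and 1-Lipschitz on $\mathbb R^n$, and $|g_i^{(j)}|\le1$ on $D$. We write $d_H$ for Hausdorff distance. Unless another benchmark is named, $\mathcal R_t=\max_{x\in X_t^{max}}\mathcal R_t(x)$.

An *algorithm* maps each history $(f_l,g_l)_{l<i}$ to an action $x_i$. Randomisation does not help. If a randomised algorithm has bounds in expectation for each fixed loss sequence, then by convexity playing its mean action gives the same bounds.

A *rate* is a positive function $r$ such that $r(t)/\sqrt t$ is nondecreasing and $r(t)/t^\kappa$ is nonincreasing for some $\kappa<1$. Thus

$$\sum_{i\le t}\frac{r(i)}i\le2r(t),\qquad \sum_{k\ge0}\frac{r(2^kt)}{2^kt}=O\Big(\frac{r(t)}t\Big).\tag{2}$$

Fix a constraint sequence $g=(g_i)$. The rate $r$ is *attainable* for $g$ if some algorithm and constant $C$ give $\mathcal R_t,\mathcal V_t\le Cr(t)$ for all $t$ and all losses. Let $\mathrm{Opt}_T$ be the infimum of the numbers $B$ for which some algorithm gives $\mathcal R_t,\mathcal V_t\le B$ for all $t\le T$ and all losses. In both definitions the algorithm may depend on the whole of $g$. As with (1), it is not told when it will be evaluated.

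**Condition 1 (Common Slater Point).** There are $z\in D$ and $\eta\in(0,1]$ such that $g_i^{(j)}(z)\le-\eta$ for all $i,j$.

### 3.2 Minimax and Martingale Results

The first lemma is standard. For finitely many functions it follows from the minimax theorem [12], and the general case follows by compactness.

**Lemma 1 (Minimax).** *Let $\{\Phi_\omega\}$ be continuous convex functions on a compact convex subset of a topological vector space. If every finite convex combination of them is nonpositive at some point, then there is a point at which all of them are nonpositive.*

Our martingales are defined on finite probability spaces, with a filtration $(\mathcal F_i)_{i\ge0}$. If $\lambda_i$ is a $[0,1]$-valued supermartingale, then $1-\lambda_i$ is a nonnegative submartingale. Expanding the square gives, for $a\le b$,

$$E[(\lambda_b-\lambda_a)^2\mid\mathcal F_a]\le E[(1-\lambda_b)^2-(1-\lambda_a)^2\mid\mathcal F_a].\tag{3}$$

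The proof of the next lemma is in the Appendix.

**Lemma 2 (Bounded Martingales).** *Let $\tau$ be a finite stopping time.*

*(i) If $y_i$ is a martingale in the unit ball, then $E\sum_{i\le\tau}\|y_i-y_{i-1}\|\le2E\sqrt\tau$.*

*(ii) Let $\lambda_i$ be a $[0,1]$-valued supermartingale, let $\xi_i$ be adapted Euclidean vectors, and put $\Delta_t=\max_{0\le s\le t}\|\sum_{i\le s}\xi_i\|$. Then $E\|\sum_{i\le\tau}\lambda_i\xi_i\|\le4E\Delta_\tau$.*

## 4 Limits of the Strong Benchmark

### 4.1 Price Tests

A *price test* consists of a finite stopping time $\tau\ge1$, adapted constraints $g_i$, a $D$-valued martingale $y_i$, and $[0,1]$-valued supermartingales $\lambda_i^{(1)},\dots,\lambda_i^{(m)}$. Its *value* is

$$\mathrm{val}=E\sum_{i\le\tau}\langle\lambda_i,g_i(y_i)\rangle .$$

One may think of $y_i$ as a forecast of the comparator and of $\lambda_i$ as the prices of the constraints. By optional stopping and Jensen's inequality,

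$$\mathrm{val}\le E\sum_{i\le\tau}\langle\lambda_i,g_i(y_\tau)\rangle.\tag{4}$$

Define the peak violation

$$\mathcal V_t^*=\sum_{j=1}^m\max_{0\le s\le t}\sum_{i\le s}g_i^{(j)}(x_i),$$

so that $\mathcal V_t\le\mathcal V_t^*\le m\max_{s\le t}\mathcal V_s$. A *target* is a function $\rho_t(x)\in[0,\infty]$ of $x$ and $g_1,\dots,g_t$. Infinite values let us exclude comparators and constraint sequences.

**Theorem 1 (Duality).** *(i) For every algorithm and price test there are adapted linear losses such that*

$$\mathrm{val}\le E\big[m\mathcal R_\tau(y_\tau)+\mathcal V_\tau^*\big].$$

*(ii) Suppose every price test has $\mathrm{val}\le E\rho_\tau(y_\tau)$. Then for each $\gamma>0$ some algorithm ensures*

$$\mathcal R_t(x)+\gamma\mathcal V_t^*\le\gamma\rho_t(x)+2(1+\gamma m)\sqrt t$$

*for all $t$, all $x\in D$, and all losses and constraints.*

*Proof.* (i) Choose subgradients $\partial g_i^{(j)}(y_i)$ and use the 1-Lipschitz losses

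$$f_i(x)=-\frac1m\sum_j\lambda_i^{(j)}\langle\partial g_i^{(j)}(y_i),x\rangle .$$

Convexity gives

$$\langle\lambda_i,g_i(y_i)\rangle\le m\big(f_i(x_i)-f_i(y_i)\big)+\langle\lambda_i,g_i(x_i)\rangle .$$

Sum over $i\le\tau$ and take expectations. Since $f_i$ is linear and $\mathcal F_i$-measurable, we may replace $f_i(y_i)$ by $f_i(y_\tau)$. The first terms therefore contribute $mE\mathcal R_\tau(y_\tau)$.

For the remaining terms, fix $j$ and omit it. Let $V_i=\sum_{l\le i}g_l(x_l)$, $U_i=\max_{0\le s\le i}V_s$ and $S_i=U_i-V_i\ge0$. Summation by parts gives

$$\sum_{i\le\tau}\lambda_i(V_i-V_{i-1})\le U_\tau-\lambda_\tau S_\tau+\sum_{i\le\tau}(\lambda_i-\lambda_{i-1})S_{i-1}.$$

The last sum has nonpositive expectation because $\lambda$ is a supermartingale. The left side thus has expectation at most $EU_\tau$. Summing over $j$ proves (i).

(ii) The algorithms form a product of copies of $D$, one for each history. This set is convex, and compact in the product topology. A *scenario* $\omega$ consists of a length $\tau\ge1$, functions $(f_i,g_i)_{i\le\tau}$, a point $x$ with $\rho_\tau(x)<\infty$, and times $\sigma_1,\dots,\sigma_m\in\{0,\dots,\tau\}$. It defines a continuous convex function of the algorithm,

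$$\Phi_\omega=\mathcal R_\tau(x)+\gamma\sum_j\sum_{i\le\sigma_j}g_i^{(j)}(x_i)-\gamma\rho_\tau(x)-2(1+\gamma m)\sqrt\tau .$$

We need an algorithm with every $\Phi_\omega\le0$. By Lemma 1 it suffices, for each finitely supported distribution on scenarios, to find one with $E\Phi_\omega\le0$.

Define a filtration as follows. Each scenario with $\tau\le i$ is an atom of $\mathcal F_i$. Scenarios with $\tau>i$ are grouped into atoms according to their first $i$ rounds. Set all functions to zero after $\tau$, and put

$$y_i=E[x\mid\mathcal F_i],\qquad\lambda_i^{(j)}=P(\sigma_j\ge i\mid\mathcal F_i).$$

This is a price test with $y_\tau=x$. On $\{\tau\ge i\}$ the point $y_{i-1}$ is determined by the first $i-1$ rounds, so some algorithm plays $x_i=y_{i-1}$.

Jensen's inequality gives $E[f_i(x)\mid\mathcal F_i]\ge f_i(y_i)$. The expectation of the first two terms of $\Phi_\omega$ is therefore at most

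$$E\sum_{i\le\tau}\Big(f_i(y_{i-1})-f_i(y_i)+\gamma\langle\lambda_i,g_i(y_{i-1})\rangle\Big)\le\gamma\,\mathrm{val}+(1+\gamma m)E\sum_{i\le\tau}\|y_i-y_{i-1}\|.$$

The hypothesis and Lemma 2(i) now give $E\Phi_\omega\le0$. ∎

For one constraint this characterises the attainable rates of every sequence. A *test on $g$* is a price test whose constraints up to $\tau$ are those of $g$ and for which $y_\tau\in X_\tau^{max}$. Let $M_T$ be the supremum of the values of tests on $g$ with $\tau\le T$.

**Corollary 1 (Characterisation).** *Let $m=1$ and assume Condition 1. A rate $r$ is attainable for $g$ if and only if, for some $C$, every test on $g$ has $\mathrm{val}\le C\,Er(\tau)$. Moreover,*

$$\frac{M_T}2\le\mathrm{Opt}_T\le\frac{2M_T+8\sqrt T}{\eta}.$$

*Proof.* Necessity and the lower bound follow from Theorem 1(i).

For the converse statements, let $\rho_t(x)$ be $Cr(t)$, respectively $M_T$ for $t\le T$, when the constraints are those of $g$ and $x\in X_t^{max}$. Let it be infinite otherwise. Simulate the algorithm of Theorem 1(ii) with $\gamma=2/\eta$. Let $x_i$ be its actions and $V_i$ its cumulative constraint value, and let $V_i'$ be our own cumulative value.

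Since $g$ is known, we can play $z$ if $V'_{i-1}+g_i(x_i)>0$ and $x_i$ otherwise. Then $V_i'\le0$ always. Whenever $z$ is substituted we have $g_i(x_i)>0$, so $V-V'$ increases by at least $\eta$. In other rounds it is unchanged. If the $k$th substitution occurs in round $i$, then

$$V_i>V_{i-1}-V'_{i-1}\ge(k-1)\eta .$$

There are therefore at most $1+\mathcal V_t^*/\eta$ substitutions by time $t$, each costing at most 2. Our regret is at most $\mathcal R_t(x)+\gamma\mathcal V_t^*+2\le(2\rho_t(x)+8\sqrt t)/\eta$. ∎

### 4.2 Main Result: The Benchmark Sets Must Converge

In this subsection $X_t$ denotes either $X_t^{max}$ throughout or $\hat X_t^{max}$ throughout. A test with one coin toss gives the inequality we need.

**Lemma 3 (One Toss).** *Suppose an algorithm has regret against $X_t$ and violation at most $B$ on $g$, for all $t\le T$ and all linear losses. Let $1\le s\le u\le t\le T$, $w\in X_s$, $x\in X_t$ and $\epsilon\in[0,1]$. Then for every $j$,*

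$$\epsilon\Big(G_{s-1}^{(j)}\big((1-\epsilon)w+\epsilon x\big)-G_{s-1}^{(j)}(x)+G_u^{(j)}(x)\Big)\le2mB.\tag{5}$$

*Proof.* Set all prices other than the $j$th to zero. For $i<s$ take $y_i=(1-\epsilon)w+\epsilon x$ and price $\epsilon$. At time $s$ toss a coin.

- With probability $1-\epsilon$, move $y$ to $w$, set the price to zero and take $\tau=s$.
- With probability $\epsilon$, move $y$ to $x$ and take $\tau=t$. Set the price to one in rounds $s,\dots,u$ and to zero afterwards.

This is a price test with $y_\tau\in X_\tau$, and its value is the left side of (5). Apply Theorem 1(i). ∎

**Theorem 2 (Forced Convergence).** *Suppose there are $z\in D$ and $\eta>0$ with $\bar g_t^{(j)}(z)\le-\eta$ for all $t,j$.*

*(i) Under the hypothesis of Lemma 3, for all $8/\eta\le s\le t\le T$,*

$$d_H(X_s,X_t)\le\frac{320\,mB}{\eta^2s}.$$

*(ii) If the rate $r$ is attainable for $g$ against $X_t$, then there is a compact convex set $X_\infty$ with $d_H(X_t,X_\infty)=O(r(t)/t)$.*

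*Proof.* Put $M=2mB$, and suppose first that $t\le(1+\eta/2)s$.

*The set cannot grow.* For the prefix benchmark, $X_t\subseteq X_s$. For the strong benchmark, let $x\in X_t$. Taking $\epsilon=1$ and $u=s$ in (5) gives $G_s^{(j)}(x)\le M$ for all $j$. Hence $(1-\theta)x+\theta z\in X_s$ for $\theta=\min\{1,M/(\eta s)\}$. So $x$ is within $2M/(\eta s)$ of $X_s$.

*The set cannot shrink.* Let $w\in X_s\setminus X_t$, and let $x$ be the last point of $X_t$ on the segment from $z$ to $w$. The whole segment lies in $X_s$. By continuity, $G_u^{(j)}(x)=0$ for some $j$ and some $u\in(s,t]$. Consequently

$$G_s^{(j)}(x)\ge-(t-s)\ge-\eta s/2,\qquad G_s^{(j)}(z)\le-\eta s .$$

Since $\|x-z\|\le2$, convexity shows that $G_s^{(j)}$ has slope at least $\eta s/4$ along the segment from $x$ to $w$. Then $G_{s-1}^{(j)}$ has slope at least $\eta s/4-1\ge\eta s/8$ there. Taking $\epsilon=1/2$ in (5) gives

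$$\frac12\cdot\frac{\eta s}8\cdot\frac{\|w-x\|}2\le M .$$

Together, the two parts give $d_H(X_s,X_t)\le32M/(\eta s)$.

For general $t$, pass through the times $s_0=s$ and $s_{k+1}=\min\{t,\lfloor(1+\eta/2)s_k\rfloor\}$. Until $t$ is reached, these grow by a factor of at least $1+\eta/4$. Since $\sum_{k\ge0}(1+\eta/4)^{-k}\le5/\eta$, part (i) follows.

For (ii), apply (i) with $T=2s$. This gives $d_H(X_s,X_t)=O(r(s)/s)$ for $s\le t\le2s$, and by (2) the same bound holds for all $t\ge s$. The nonempty compact convex subsets of $D$ are complete under $d_H$, which proves (ii). ∎

### 4.3 Sublinear Regret and Violation

The same test identifies the sequences to which the impossibility result of [10] extends. For $m=1$, let $L_T\ge0$ be the largest sum $\sum_{i\in I}g_i(x)$ over all $t\le T$, $x\in X_t^{max}$ and possibly empty intervals $I\subseteq\{1,\dots,t\}$.

**Theorem 3 (Sublinear Bounds).** *Let $m=1$, assume Condition 1, and suppose $X_t^{max}\ne D$ for all large $t$. Then $\mathrm{Opt}_T=o(T)$ if and only if $L_T=o(T)$.*

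*Proof.* For all large $s$, continuity gives a point $w$ with $G_s(w)=0$. Using $w=z$ for the remaining $s$, we find a constant $C$ such that each $X_s^{max}$ contains a point $w$ with $G_{s-1}(w)\ge-C$. Apply (5) to $I=\{s,\dots,u\}$. Since $G_{s-1}$ is $T$-Lipschitz,

$$L_T\le C+2\epsilon T+2\,\mathrm{Opt}_T/\epsilon\qquad(0<\epsilon\le1).$$

This proves necessity.

For sufficiency, take a test on $g$ with $\tau\le T$. Split $\{1,\dots,T\}$ into at most $k$ blocks of length at most $\lceil T/k\rceil$. In (4), replace each price by its value in the first round of its block. Each block then contributes at most $L_T$.

Fix a position within the blocks. By (3), the expected squared replacement errors at that position sum to at most one over all blocks. The expected absolute errors therefore sum to at most $\sqrt k$. Hence

$$M_T\le kL_T+\lceil T/k\rceil\sqrt k .$$

If $L_T=o(T)$, then $\limsup M_T/T\le1/\sqrt k$ for every $k$. Corollary 1 completes the proof. ∎

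### 4.4 A Matching Upper Bound

We next allow any number of constraints, and do not assume that they are known in advance. We split each constraint into a reference part and a fluctuation with small partial sums.

For each $j$, fix a map $\phi^{(j)}$ from $D$ to a Euclidean unit ball, and a rule that computes a vector $\xi_i^{(j)}$ from $g_1,\dots,g_i$. Define

$$\hat g_i^{(j)}(x)=g_i^{(j)}(x)-\langle\xi_i^{(j)},\phi^{(j)}(x)\rangle,$$

$$H_t(x)=\sum_j\sum_{i\le t}\big[\hat g_i^{(j)}(x)\big]^+,\qquad\Delta_t=\max_{j,\ s\le t}\Big\|\sum_{i\le s}\xi_i^{(j)}\Big\|.$$

When $\hat g_i=\bar g_i$, the function $H_t$ is the penalty in (1).

**Theorem 4 (Bounded Fluctuations).** *Put $W_t=8m\Delta_t+4m\sqrt t$. There is an algorithm, depending only on the maps, the rule, $z$ and $\eta$, such that on every sequence satisfying Condition 1,*

$$\mathcal V_t\le3W_t,\qquad\mathcal R_t(x)\le\frac8\eta\big(H_t(x)+W_t\big)\qquad\text{for all }t\text{ and }x\in D.$$

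*Proof.* By (4) and Lemma 2(ii), every price test satisfies

$$\mathrm{val}\le EH_\tau(y_\tau)+\sum_jE\Big\|\sum_{i\le\tau}\lambda_i^{(j)}\xi_i^{(j)}\Big\|\le E\big[H_\tau(y_\tau)+4m\Delta_\tau\big].$$

Theorem 1(ii) therefore supplies an algorithm for $\gamma=8/\eta$. The same argument applies to the rounds following any fixed history. Call an execution started in this way a *run*. Partial sums of $\xi_i^{(j)}$ within a run have norm at most $2\Delta_t$. At global time $t$, the quantities measured over the run thus satisfy

$$\mathcal R^{run}(x)+\gamma\mathcal V^{*,run}\le\gamma\big(H^{run}(x)+W_t\big).\tag{6}$$

End the run at the first time $t$ with $\mathcal V^{*,run}\ge2W_t$. Since $W_t$ is nondecreasing, $\mathcal V^{*,run}\le2W_t+m\le3W_t$ at all times up to and including this one. Then play $z$ for $\lceil3W_t/\eta\rceil\le4W_t/\eta$ rounds and start a new run.

Over a completed cycle every constraint has nonpositive sum, which proves the violation bound. By (6), an ended run has regret at most $\gamma H^{run}(x)-\gamma W_t$. The subsequent rounds at $z$ cost at most $8W_t/\eta=\gamma W_t$. Summing over the cycles, and using (6) for a run still in progress, proves the regret bound. ∎

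### 4.5 Necessity of $1/\sqrt t$-Convergence

Theorem 2 controls the feasible sets. The next lemma recovers the constraint functions on their boundaries.

**Lemma 4.** *Let $h,h'$ be constraint vectors whose components are at most $-\eta$ at $z$, and let $d$ be the Hausdorff distance between their feasible sets in $D$. Let $x$ be feasible for $h$ with $h^{(j)}(x)=0$, and let $0<\theta_0\le1$. Suppose that for $0\le\theta\le\theta_0$ the point $x_\theta=x+\theta(x-z)$ lies in $D$ and satisfies $h'^{(l)}(x_\theta)\le0$ for $l\ne j$. Then*

$$|h'^{(j)}(x)|\le\frac{2d}{\eta\theta_0}.$$

*Proof.* If $d\ge\eta\theta_0$, use $|h'^{(j)}|\le1$. Otherwise take $d/\eta<\theta\le\theta_0$. Convexity gives $h^{(j)}(x_\theta)\ge\theta\eta>d$, so $x_\theta$ is more than $d$ from the feasible set of $h$. It is therefore infeasible for $h'$, which forces $h'^{(j)}(x_\theta)>0$ and $h'^{(j)}(x)\ge-2\theta$. Let $\theta$ decrease to $d/\eta$. In the other direction, $h'^{(j)}(x)\le d$ by Lipschitz continuity. ∎

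Now let $g_i^{(j)}$ be selected from a family of distinct functions $a_1^{(j)},\dots,a_{N_j}^{(j)}$, each at most $-\eta$ at $z$. Let $p_t^{(j)}$ be the vector of selection frequencies up to time $t$, and put $p_t=(p_t^{(j)})_{j\le m}$. Write $a_v^{(j)}=\sum_kv_ka_k^{(j)}$. For a collection $q=(q^{(j)})$ of probability vectors, abbreviate $a^{(j)}_{q^{(j)}}$ to $a_q^{(j)}$, and put

$$X(q)=\{x\in D:a_q^{(j)}(x)\le0\text{ for all }j\}.$$

Thus $X_t^{max}=X(p_t)$. The part of the boundary of $X(p)$ on which only constraint $j$ is active is

$$Z_j=\{x\in\operatorname{int}D:\ a_p^{(j)}(x)=0,\ a_p^{(l)}(x)<0\text{ for }l\ne j\}.$$

**Condition 2 (Independence at $p$).** For each $j$, there is no nonzero $v$ with $\sum_kv_k=0$ such that $a_v^{(j)}$ vanishes on $Z_j$.

For $m=1$, a family of two functions satisfies this unless they agree on all of $Z_1$. Linearly independent affine functions satisfy it whenever $Z_1\ne\emptyset$. Indeed, an affine function vanishing on $Z_1$ is a multiple of $a_p$, so $v$ is a multiple of $p$ and hence zero.

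**Theorem 5 (Families Of Constraints).** *Let $r$ be a rate.*

*(i) If $\|p_t-p\|=O(r(t)/t)$ for some $p$, then $r$ is attainable. One algorithm, knowing only the families, $z$ and $\eta$, achieves this for all such sequences and rates.*

*(ii) Suppose Condition 2 holds at some limit point $p$ of $(p_t)$. If $r$ is attainable, then $\|p_t-p\|=O(r(t)/t)$.*

*(iii) Let $m=1$, let $p$ have positive entries, and suppose $X(p)\subset\operatorname{int}D$. If Condition 2 fails at $p$, then $\sqrt t$ is attainable for some sequence whose frequencies have $p$ as a limit point but do not converge.*

*Proof.* (i) Let $k_i$ be the index selected for constraint $j$ in round $i$, and let $e_k$ denote a coordinate vector. Apply Theorem 4 with

$$\phi^{(j)}=N_j^{-1/2}\big(a_1^{(j)},\dots,a_{N_j}^{(j)}\big),\qquad\xi_i^{(j)}=N_j^{1/2}\big(e_{k_i}-p_i^{(j)}\big).$$

Then $\hat g_i=\bar g_i$. Omitting $j$,

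$$\sum_{i\le s}(e_{k_i}-p_i)=s(p_s-p)-\sum_{i\le s}(p_i-p),$$

so $\Delta_t=O(r(t))$ by (2). For $x\in X_t^{max}$ we have $\bar g_i^{(j)}(x)\le\|p_i^{(j)}-p_t^{(j)}\|_1$. Hence $H_t(x)=O(r(t))$, again by (2).

(ii) Moving points towards $z$ shows that $d_H(X(q),X(p))\le2\|q-p\|_1/\eta$. The limit in Theorem 2 is therefore $X(p)$, and

$$d_H(X(p_t),X(p))=O(r(t)/t).$$

By Condition 2 and finite dimensionality, there are finite sets $Y_j\subseteq Z_j$ and a constant $K$ such that $\|v\|\le K\sum_{x\in Y_j}|a_v^{(j)}(x)|$ whenever $\sum_kv_k=0$. By continuity, there are $\theta_0>0$ and a neighbourhood $U$ of $p$ such that Lemma 4 applies to $h=a_p$ and $h'=a_q$, for all $q\in U$ and all $x\in Y_j$. Since $a_p^{(j)}$ vanishes on $Y_j$, taking $v=q^{(j)}-p^{(j)}$ gives

$$\|q-p\|\le K'\,d_H(X(q),X(p))\qquad(q\in U)$$

for some constant $K'$. Thus $\|p_t-p\|=O(r(t)/t)$ at all times when $p_t\in U$. Both this bound and $\|p_{t+1}-p_t\|$ tend to zero, so after a sufficiently late visit to $U$ the frequencies never leave it. Such a visit occurs because $p$ is a limit point.

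(iii) Let $v$ violate Condition 2. Scale it so that $\|v\|_1\le\eta/4$ and $p+v$ is a probability vector. Every $x\in D$ lies on a ray from $z$, and this ray meets $Z_1$ at some point $x^0$. Convexity and Lipschitz continuity give

$$|a_p(x)|\ge\frac\eta2\|x-x^0\|,\qquad|a_v(x)|\le\frac\eta4\|x-x^0\|.$$

Hence $a_p$ and $a_{p+v}$ have the same sign everywhere on $D$.

Let $q_i$ alternate between $p$ and $p+v$ in blocks so long that its running averages have both as limit points. In round $i$, select the index $k_i$ of a largest coordinate of $\sum_{l\le i}q_l-\sum_{l<i}e_{k_l}$. These coordinates sum to one, so the selected one is positive. By induction, all coordinates of $\sum_{l\le i}(q_l-e_{k_l})$ exceed $-1$. They sum to zero and so are bounded. In particular, $p$ and $p+v$ are limit points of $(p_t)$.

Apply Theorem 4 with $\phi$ as in (i) and $\xi_i=N_1^{1/2}(e_{k_i}-q_i)$. Then $\hat g_i=a_{q_i}$ and $\Delta_t=O(1)$. For $x\in X_t^{max}$ we have $\sum_{i\le t}\hat g_i(x)\le\Delta_t$. All terms in this sum have the same sign, so $H_t(x)\le\Delta_t$. Thus $\sqrt t$ is attainable. ∎

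Taking $r(t)=\sqrt t$ answers the question of [7]. Under Condition 2, $O(\sqrt t)$ regret and violation are possible exactly when the frequencies converge at rate $1/\sqrt t$. Advance knowledge of the constraints makes no further rate attainable.

### 4.6 Particular Classes of Constraints

**Perturbed Constraints and Linear Budgets.** For these two classes, studied in [14] and [8], no finite family is needed and we obtain the optimal bound at each horizon.

**Corollary 2.** *Let $m=1$, let $D$ be the unit ball, and assume Condition 1. Suppose either that $g_i(x)=a(x)-c_i$ with $c_i\in\mathbb R$, or that $g_i(x)=\langle c_i,x\rangle-\eta$ with $c_i\in\mathbb R^n$. Put $\bar c_t=\frac1t\sum_{i\le t}c_i$. If $\bar g_T$ vanishes at some point of norm at most $1/2$, then*

$$\mathrm{Opt}_T=\Theta\big(\sqrt T+\Delta\big),\qquad\Delta=\max_{t\le T}\Big\|\sum_{i\le t}(c_i-\bar c_T)\Big\|,$$

*with constants depending only on $\eta$.*

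*Proof.* For the upper bound, use Theorem 4 with $\xi_i=c_i-\bar c_T$, and with $\phi(x)=-1$ or $\phi(x)=x$ respectively. Then $\hat g_i=\bar g_T$. If $x\in X_t^{max}$, then $t\bar g_T(x)\le G_t(x)+\Delta\le\Delta$, so $H_t(x)\le\Delta$.

For the lower bound, let $d_s=d_H(X_s^{max},X_T^{max})$. Lemma 4 with $\theta_0=1/8$ gives $|\bar g_s(x)|\le16d_s/\eta$ at every zero $x$ of $\bar g_T$ with $\|x\|\le3/4$. For perturbed constraints this says that $|\bar c_s-\bar c_T|\le16d_s/\eta$.

For budgets, let $x^0$ be the zero of $\bar g_T$ nearest the origin, so that $\eta\le\|x^0\|\le1/2$. Then

$$|\langle\bar c_s-\bar c_T,x^0+w\rangle|\le16d_s/\eta\qquad\text{for all }w\perp x^0,\ \|w\|\le1/4.$$

Treating the components parallel and orthogonal to $x^0$ separately gives $\|\bar c_s-\bar c_T\|\le80d_s/\eta^2$.

In both cases Theorem 2(i) yields $s\|\bar c_s-\bar c_T\|=O(\mathrm{Opt}_T)$ for $s\ge8/\eta$. For smaller $s$ this quantity is at most $16/\eta$. So $\Delta=O(\mathrm{Opt}_T+1)$. Finally, $X_T^{max}$ contains a segment of length $\eta$ starting at $z$. Linear losses along this segment with independent random signs give $\mathrm{Opt}_T=\Omega(\eta\sqrt T)$. ∎

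**I.i.d. Constraints.** Let $m=1$ and draw the constraints independently from a finite family, with a distribution $p$ that is not a point mass. Suppose Conditions 1 and 2 hold. By the law of the iterated logarithm, $\|p_t-p\|$ is almost surely $O(\sqrt{\log\log t/t})$ but not $O(1/\sqrt t)$. By Theorem 5, on almost every sample path the rate $\sqrt{t\log\log(t+15)}$ is attainable and $\sqrt t$ is not. The sample-path argument proposed in [7] therefore cannot give an $O(\sqrt t)$ bound at all times, whichever algorithm is used.

**Example.** Update (1) does not achieve the bound of Theorem 5(i). Let $D$ be the unit disc, write $x=(u,v)$, and take

$$g_i(x)=\frac{u+\zeta_iv}{\sqrt2},\qquad\zeta_i=\operatorname{sign}(\sin\sqrt i),\qquad\sum_{i\le t}f_i(x)=-v\sqrt t\sin\sqrt t .$$

The losses are 1-Lipschitz, and Condition 1 holds at $z=(-1,0)$. The $k$th block of equal signs has length $2\pi^2k+O(1)$. Hence $|\sum_{i\le t}\zeta_i|\le K\sqrt t$ for some $K$, and the frequencies converge at rate $1/\sqrt t$.

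Up to an additive constant, the objective in (1) is $\sqrt t\,\|x-x_t^\circ\|^2$ plus a nonnegative penalty, where $x_t^\circ=(0,\frac12\sin\sqrt t)$. At the point $x_t^\circ-(\delta,0)$ the penalty is at most

$$\gamma\sum_{i\le K^2/\delta^2}\frac K{\sqrt i}\le\frac{2\gamma K^2}\delta .$$

Comparing the minimiser with this point for $\delta=t^{-1/6}/2$ gives $\|x_{t+1}-x_t^\circ\|=O(t^{-1/6})$. It follows that $g_i(x_i)=|\sin\sqrt i|/(2\sqrt2)+o(1)$. So $\mathcal V_t=\Theta(t)$ for every fixed $\gamma\ge0$.

## 5 Summary and Conclusions

Given a Slater point, $O(\sqrt t)$ regret and violation against the strong benchmark require the benchmark to converge at rate $1/\sqrt t$. For families satisfying Condition 2, the convergence condition of Leith and Iosifidis therefore cannot be weakened, even for a learner that knows all the constraints. For perturbed constraints and linear budgets, the optimal bound on each sequence is $\sqrt T$ plus the largest deviation of its partial sums from linear growth.

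Two limitations remain. Our algorithms are obtained from a minimax theorem, and we make no claim about their computational cost. Our lower bounds use the requirement that performance be good at every time. When both the constraints and the evaluation time are known, perturbed constraints reduce to one fixed constraint, so that setting needs a different criterion.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

If $0\le w_1\le\dots\le w_t$ and $\chi_0,\dots,\chi_t\ge0$, summation by parts gives

$$\sum_{i\le t}w_i(\chi_i-\chi_{i-1})\le w_t\chi_t.\tag{7}$$

In both parts we use that $\{\tau\ge i\}\in\mathcal F_{i-1}$.

(i) We have $2\|y_i-y_{i-1}\|\le i^{-1/2}+i^{1/2}\|y_i-y_{i-1}\|^2$. The first terms sum to at most $2\sqrt\tau$. By the martingale property and (7),

$$E\sum_{i\le\tau}\sqrt i\,\|y_i-y_{i-1}\|^2=E\sum_{i\le\tau}\sqrt i\,\big(\|y_i\|^2-\|y_{i-1}\|^2\big)\le E\sqrt\tau .$$

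This proves (i).

(ii) Put $\Xi_t=\sum_{i\le t}\xi_i$, $d_i=\lambda_i-\lambda_{i-1}$ and $Q_t=\sum_{i\le t}d_i\Xi_{i-1}$. Then

$$\sum_{i\le\tau}\lambda_i\xi_i=\lambda_\tau\Xi_\tau-Q_\tau,$$

so it suffices to show that $E\|Q_\tau\|\le3E\Delta_\tau$.

Let $\psi_i=(\Delta_i^2+\|Q_i\|^2)^{1/2}$ and $b_i=\langle Q_i,\Xi_i\rangle/\psi_i$, with $b_i=0$ if $\psi_i=0$. Then $|b_i|\le\Delta_i$. The triangle inequality and concavity of the square root give

$$\psi_i-\psi_{i-1}\le\Delta_i-\Delta_{i-1}+b_{i-1}d_i+\tfrac12\Delta_{i-1}d_i^2 .$$

Put $\chi_i=(1-\lambda_i)+\frac12(1-\lambda_i)^2\in[0,\frac32]$. Since $E[d_i\mid\mathcal F_{i-1}]\le0$, inequality (3) gives

$$E\big[b_{i-1}d_i+\tfrac12\Delta_{i-1}d_i^2\mid\mathcal F_{i-1}\big]\le\Delta_{i-1}E[\chi_i-\chi_{i-1}\mid\mathcal F_{i-1}].$$

Sum over $i\le\tau$ and apply (7) with $w_i=\Delta_{i-1}$. We obtain $E\|Q_\tau\|\le E\psi_\tau\le\frac52E\Delta_\tau$. ∎
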